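\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eu}[1]{\lVert#1\rVert_2}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\He}{\bs H_{\bs\eps}}

\title{Pre-distorted flattened one-bit stochastic gradient descent:\\
exact unbiasedness at the optimal dithering amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

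\begin{document}
\maketitle

\begin{abstract}
The FO-SGD algorithm of Stollenwerk and Jacques compresses gradients with one randomized Hadamard transform and a dithered one-bit quantizer, and accepts a bias in order to keep the variance small. We ask whether this bias can be cancelled by changing only the vector that is handed to the compressor. For vectors in $\R^d$ of norm at most $B$, we prove that this is possible if and only if the dithering amplitude is at least $B\sqrt{2/d}$. At the threshold itself, a random pre-distortion of the input, computed in $O(d)$ operations, makes the unchanged compressor exactly unbiased with normalized variance $1$. No unbiased encoder for the same decoder does better in the worst case. One additional layer of random plane rotations lowers the variance to $\pi/2-1+o(1)$, which is asymptotically optimal among all orthogonal transforms. As a consequence, distributed SGD with one-bit quantization in both directions converges without an error floor and without dimension-dependent factors.
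\end{abstract}

\section{Introduction}

When stochastic gradient descent (SGD) is spread over many workers, exchanging gradients can take longer than computing them. This has led to methods that quantize each coordinate to very few bits \cite{AG17,BW18}. The two components of the quantization error behave differently. Variance is averaged out over workers and iterations, whereas bias is not.

Stollenwerk and Jacques \cite{SJ24} build their algorithm FO-SGD on the random map
\begin{equation}\label{eq:Z}
\cl Z_\lambda(\bs x)=\lambda\,\He^\top\sgn(\He\bs x+\lambda\bs\tau),\qquad \He=\bs H\operatorname{diag}(\bs\eps).
\end{equation}
Here $\bs H$ is a \emph{universal sensing basis}, i.e., an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$, and $\bs\eps\in\{\pm1\}^d$ and $\bs\tau\in[-1,1]^d$ are independent and uniformly distributed. For $\eu{\bs x}\le B$, they take a \emph{dithering amplitude} $\lambda$ of order $B\sqrt{\log(d)/d}$. The variance is then of order $B^2\log d$, and the coordinates of $\He\bs x$ that exceed $\lambda$ cause a bias.

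Other work on quantization after a randomized Hadamard transform falls into two groups. We compare methods by their worst-case variance divided by $\eu{\bs x}^2$, allowing one scalar to be sent along with the bits. In the first group, each transformed coordinate is quantized without bias. With one bit, this gives normalized variance $O(\log d)$ \cite{SY17}. If a small fraction of the coordinates is sent at full precision, it gives the bound $4.831$ with one transform \cite{BV24}, and about $1.520$ with two transforms in high dimension \cite{BK26}. The quantizers of \cite{FI26,LM26} are unbiased with one transform, and their constants concern the limit of many bits per coordinate.

In the second group, one sends signs and relies on symmetry. After a Haar rotation, this is unbiased with normalized variance tending to $\pi/2-1$ \cite{VB21}, but such a rotation is expensive. After one Hadamard transform it is biased. With two transforms, Ben-Basat et al.\ \cite{BK26} obtain variance $\pi/2-1+O(d^{-1/2})$ and relative bias $O(d^{-1/4})$. Korakitis and Nakos \cite{KN26} obtain unbiased inner product estimates from two transforms separated by a Gaussian diagonal matrix, which also enters the decoder. Outside these two groups, Kashin representations give unbiased compressors with bounded variance by passing to a redundant frame \cite{SS22}.

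In this work, we leave \eqref{eq:Z} as it is and ask for which $\lambda$ there is a \emph{pre-distortion} $\cl P$ with $\E\,\cl Z_\lambda(\cl P(\bs x))=\bs x$ whenever $\eu{\bs x}\le B$. We show that \emph{(i)} a closed formula achieves this with normalized variance $\pi^2/4-1<1.47$ (Lemma~\ref{lem:sine}), \emph{(ii)} the exact threshold is $\lambda=B\sqrt{2/d}$, which corresponds to normalized variance $1$ and is attained in linear time (Thm.~\ref{thm:main}), and \emph{(iii)} with $d/2$ additional plane rotations, a single transform gives variance $\pi/2-1+o(1)$ and no bias (Thm.~\ref{thm:rot}).

\section{Motivating example}
\label{sec:example}

We first show that the bias can cause divergence on a smooth convex problem for every fixed $\lambda<B$. The remaining range $\lambda\ge B$ is of little use, because the variance is then at least $(d-1)B^2$.

Let $\bs e=d^{-1/2}(1,\dots,1)$, let $S$ be a sum of $d$ independent uniform signs divided by $\sqrt d$, and let $\clip$ be the projection of $\R$ onto $[-1,1]$. With $\Lambda=\lambda\sqrt d$, Lemma~\ref{lem:mean} below gives
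\[
\varphi(s):=\E\scp{\cl Z_\lambda(sB\bs e)}{\bs e}=\Lambda\,\E\big[S\clip(sBS/\Lambda)\big].
\]
For $a\ge0$ we have $\clip(a)\le2\clip(a/2)$, with strict inequality if $a>1$. Since $|S|=\sqrt d$ with positive probability and $B>\lambda$, it follows that $\varphi(1)<2\varphi(\frac12)$. Let $\xi$ equal $1$ with probability $\frac13$ and $-\frac12$ otherwise. Then $\E\xi=0$ and, as $\varphi$ is odd, $\E\varphi(\xi)<0$. By continuity, there are $\gamma\in(0,1)$ and $c>0$ such that $\E\varphi((1-\gamma)\xi+\gamma s)\le-c$ for all $|s|\le1$.

Put $\ell(s)=\sqrt{1+s^2}$ and $f(\bs x)=\gamma B\,\ell(\scp{\bs x}{\bs e})$. The vector $B\big((1-\gamma)\xi+\gamma\ell'(\scp{\bs x}{\bs e})\big)\bs e$ has mean $\nabla f(\bs x)$ and norm at most $B$. Run FO-SGD with these stochastic gradients from $\bs x_0=\bs 0$, with step size $T^{-1/2}$, and let the server broadcast its average without compression. Then $\E\scp{\bs x_t}{\bs e}\ge ct/\sqrt T$, so the average $\bar{\bs x}_T$ of $\bs x_0,\dots,\bs x_T$ satisfies
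\[
\E f(\bar{\bs x}_T)\ge\tfrac12\gamma Bc\sqrt T\longrightarrow\infty .
\]
The drift $c$ can be very small, but it decreases neither with $T$ nor with the number of workers. This is consistent with \cite[Thm.~5.5]{SJ24}, whose bound contains the average distance of the iterates to the minimizer.

\section{Preliminaries}

Throughout, $\bs H$ is a universal sensing basis of order $d\ge2$, so that $d$ is even. We write $\Lambda:=\lambda\sqrt d$, set $\sgn(0)=1$, and denote the canonical basis by $\bs e_1,\dots,\bs e_d$. The following variables are independent and are drawn afresh at each use: $\bs X$ is uniform on $\{\pm1\}^d$, $\tau$ is uniform on $[-1,1]$, $G,G_1,\dots,G_d$ are standard Gaussian, and $\rho$ is the norm of a standard Gaussian vector in $\R^3$. A coordinate of a uniform point on the sphere of $\R^3$ is uniform on $[-1,1]$. Hence
\begin{equation}\label{eq:arch}
\rho\,\tau\ \text{ is standard Gaussian.}
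\end{equation}
Operation counts are worst-case counts in exact real arithmetic. Rounding to an integer, evaluating an elementary function, and drawing a uniform or Gaussian variable each cost one operation. In the rotated setting defined below, so does evaluating the Bessel function $J_0$ or its derivative.

\paragraph{The mean of the flattened quantizer}

The map \eqref{eq:Z} consists of the \emph{encoder} $\bs x\mapsto\sgn(\He\bs x+\lambda\bs\tau)$ and the \emph{decoder} $\bs q\mapsto\lambda\He^\top\bs q$. Every decoded vector has norm $\Lambda$. If its mean is $\bs x$, its variance is therefore $\Lambda^2-\eu{\bs x}^2$, and minimizing the variance amounts to minimizing the amplitude.

\begin{lemma}\label{lem:mean}
For every $\bs u\in\R^d$ we have $\E\,\cl Z_\lambda(\Lambda\bs u)=\Lambda\,m(\bs u)$, where
\[
m(\bs u):=\E\big[\bs X\sgn(\scp{\bs u}{\bs X}+\tau)\big]=\E\big[\bs X\clip(\scp{\bs u}{\bs X})\big].
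\]
\end{lemma}
\begin{proof}
Each row $\bs X^{(i)}$ of $\sqrt d\,\He$ is distributed as $\bs X$, and $\cl Z_\lambda(\Lambda\bs u)=\frac\Lambda d\sum_i\bs X^{(i)}\sgn(\scp{\bs u}{\bs X^{(i)}}+\tau_i)$. Moreover, $\E\sgn(s+\tau)=\clip(s)$.
\end{proof}

Given $\bs y=\bs x/\Lambda$, our task is thus to draw a vector $\bs u$ with $\E\,m(\bs u)=\bs y$. The entries of $m(\bs u)$ are the Chow parameters of a clipped linear form, and \cite{DD14} gives an algorithm that matches such parameters approximately. We need an exact solution, but are free to randomize.

\paragraph{The sine trick}

Near the origin, the task has a solution in closed form. It inverts the arcsine law for Gaussian signs by a sine, as in Krivine's bound on Grothendieck's constant \cite{Kr77}. Gaussian multipliers also appear in \cite{KN26}; here they remain private to the sender.

\begin{definition}[Sine pre-distortion]\label{def:sine}
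For $\eu{\bs w}\le2/\pi$, set $s_j=\sin(\pi w_j/2)$ and
\[
\cl A(\bs w):=\frac{(s_1|G_1|,\dots,s_d|G_d|)}{\rho\sqrt{1-\eu{\bs s}^2}}.
\]
Note that $\eu{\bs s}<1$, because $|\sin a|<|a|$ for $a\ne0$.
\end{definition}

\begin{lemma}\label{lem:sine}
If $\eu{\bs w}\le2/\pi$, then $\E\,m(\cl A(\bs w))=\bs w$. In particular, for $\Lambda=\pi B/2$ and $\eu{\bs x}\le B$, the vector $\cl Z_\lambda(\Lambda\cl A(\bs x/\Lambda))$ has mean $\bs x$ and variance $\frac{\pi^2}4B^2-\eu{\bs x}^2$.
\end{lemma}
\begin{proof}
The number $\scp{\cl A(\bs w)}{\bs X}+\tau$ has the same sign as
\[
W:=\textstyle\sum_js_j|G_j|X_j+\sqrt{1-\eu{\bs s}^2}\,\rho\tau .
\]
By \eqref{eq:arch}, the variables $|G_1|X_1,\dots,|G_d|X_d,\rho\tau$ are independent standard Gaussians. Thus $(|G_j|X_j,W)$ is a centered Gaussian pair with correlation $s_j$. The arcsine law gives $\E[X_j\sgn W]=\frac2\pi\arcsin s_j=w_j$.
\end{proof}

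\paragraph{Khintchine inequalities}

We treat two settings together. In the \emph{plain} setting, $\bs R$ is the identity matrix and a \emph{block} is a single coordinate. In the \emph{rotated} setting, the blocks are the pairs $\{1,2\},\{3,4\},\dots$, and $\bs R$ acts on them by independent uniform plane rotations. These are a real form of the Steinhaus modulation used in \cite{PV12}.

Put $\bs Y=\bs R^\top\bs X$. Its blocks are independent and uniform on $\{\pm1\}$ or on the circle of radius $\sqrt2$, respectively. Writing $\bs v_b$ for the blocks of $\bs v$, we get
\begin{equation}\label{eq:chi}
\chi(\bs v):=\E\cos\scp{\bs v}{\bs Y}=\textstyle\prod_b\kappa(\eu{\bs v_b}),
\end{equation}
where $\kappa(a)=\cos a$ in the plain setting and $\kappa(a)=J_0(\sqrt2a)$ in the rotated one. Since $\E[\bs Y\bs Y^\top]$ is the identity, Cauchy--Schwarz gives
\begin{equation}\label{eq:bessel}
\eu{\E[h\bs Y]}\le(\E h^2)^{1/2}\quad\text{for every random variable }h.
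\end{equation}
For the same reason, the unit ball contains the convex set
\[
\cl C:=\big\{\bs z\in\R^d:\ \scp{\bs z}{\bs v}\le\E|\scp{\bs v}{\bs Y}|\ \text{ for all }\bs v\in\R^d\big\}.
\]
To find points of $\cl C$, we use two known inequalities. The first strengthens Szarek's inequality \cite{Sz76}.

\begin{lemma}[De, Diakonikolas and Servedio {\cite[Thm.~9]{DD16}}]\label{lem:DDS}
There is an absolute constant $c_0>0$ such that every unit vector $\bs v\in\R^d$ satisfies $\E|\scp{\bs v}{\bs X}|\ge\frac1{\sqrt2}+c_0\Delta(\bs v)$, where $\Delta(\bs v)$ is the Euclidean distance from $\bs v$ to the set $\{(\pm\bs e_i\pm\bs e_j)/\sqrt2:i\ne j\}$.
\end{lemma}

\begin{lemma}[Sawa \cite{Sa85}]\label{lem:Sawa}
If $\zeta_1,\dots,\zeta_k$ are independent and uniform on the complex unit circle, then $\E|\sum_ba_b\zeta_b|\ge\frac{\sqrt\pi}2\eu{\bs a}$ for all $\bs a\in\R^k$.
\end{lemma}

\paragraph{Estimating the mean with a sure error bound}

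For $\sigma\in(0,1]$, define
\[
\mu_\sigma(\bs v):=\E\big[\bs Y\sgn(\scp{\bs v}{\bs Y}+\sigma G)\big].
\]
The uniform dither produces this mean when its input is scaled at random. Indeed, by \eqref{eq:arch},
\begin{equation}\label{eq:mu}
\E\big[\bs R^\top m\big(\bs R\bs v/(\sigma\rho)\big)\big]=\E\big[\bs Y\sgn(\scp{\bs v}{\bs Y}+\sigma\rho\tau)\big]=\mu_\sigma(\bs v).
\end{equation}
We will need an estimate of $\mu_\sigma(\bs v)$ that is unbiased and is accurate for every outcome. The next lemma, proved in the appendix, provides one.

\begin{lemma}\label{lem:quad}
Let $\sigma\in(0,1]$ and $\eu{\bs v}\le1$.
\begin{enumerate}
\item[1)] We have $\eu{\mu_\sigma(\bs v)}\le1$ and $\scp{\mu_\sigma(\bs v)}{\bs v}\ge\E|\scp{\bs v}{\bs Y}|-\sigma$.
\item[2)] Let $M=\lceil17\sigma^{-3}\rceil$. In $O(M)$ operations, one can draw scalars $\beta_i,\omega_i$ such that the vector $\hat\mu_\sigma(\bs v):=\sum_{i=0}^{M-1}\beta_i\nabla\chi(\omega_i\bs v)$ has mean $\mu_\sigma(\bs v)$ and always satisfies $\eu{\hat\mu_\sigma(\bs v)-\mu_\sigma(\bs v)}\le\sigma$.
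\end{enumerate}
\end{lemma}

\section{PFO-SGD Algorithm}

To go beyond the radius $2/\pi$, we first find a list of inputs whose means average approximately to the target, using Blackwell's approachability iteration \cite{Bl56}. Most of the time we output a member of this list. With a small probability, we instead output the sine pre-distortion of the magnified residual. An unbiased correction of a residual is also the idea behind the induced compressor of \cite{HR21}, where it takes a second message.

\begin{definition}[Mixing pre-distortion]\label{def:mix}
For $\bs z\in\cl C$ and $\eta\in(0,1)$, put $\sigma=\eta/15$ and $k_0=\lceil\sigma^{-2}\rceil$. The random vector $\cl M_\eta(\bs z)$ is obtained as follows.
\begin{enumerate}
\item[1)] \emph{Rounding:} Set the blocks of $\bs z$ of norm less than $\sigma/\sqrt d$ to zero. Round the norm of every other block down to an integer power of $1-\sigma$, keeping its direction. Call the result $\bs z'$.
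\item[2)] \emph{Balancing:} Start from $\bs r_0=\bs0$. For $k=0,\dots,k_0-1$, let $\bs v_k=\bs r_k/\eu{\bs r_k}$ (or $\bs v_k=\bs0$ if $\bs r_k=\bs0$), draw $\hat{\bs\mu}_k=\hat\mu_\sigma(\bs v_k)$ with fresh randomness, and set $\bs r_{k+1}=\bs r_k+\bs z'-\hat{\bs\mu}_k$. Then put
\[
\textstyle\bs w=\frac{1-\eta}{\eta}\big(\bs z-\frac1{k_0}\sum_{k<k_0}\hat{\bs\mu}_k\big).
\]
\item[3)] \emph{Sampling:} With probability $1-\eta$, output $\bs R\bs v_k/(\sigma\rho)$ for a uniformly chosen $k\in\{0,\dots,k_0-1\}$. With probability $\eta$, output $\cl A(\bs R\bs w)$.
\end{enumerate}
\end{definition}

This construction loses a factor $1-\eta$. In the plain setting, the loss cannot be afforded near the points $(\pm\bs e_i\pm\bs e_j)/2$, where the ball of radius $1/\sqrt2$ touches the boundary of $\cl C$. There we use a separate formula. With $c_0$ from Lemma~\ref{lem:DDS}, fix the absolute constant
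\[
\eta_0:=1-\max\{0.95,\ (1+c_0/20)^{-1}\}>0 .
\]

\begin{definition}[Optimal pre-distortion]\label{def:P}
Consider the plain setting. Let $\eu{\bs x}\le\Lambda/\sqrt2$ and $\bs y=\bs x/\Lambda$. Apply a signed permutation of the coordinates, to be undone on the output, so that $y_1\ge y_2\ge|y_j|$ for all $j\ge3$ and $y_2\ge0$. Then $y_1+y_2\le1$. Set $\cl P_\Lambda(\bs x):=\Lambda\bs u$, where $\bs u$ is defined as follows.
\begin{itemize}
\item If $y_1+y_2<0.9$, then $\bs u=\cl M_{\eta_0}(\bs y/(1-\eta_0))$.
\item If $y_1+y_2\ge0.9$, draw $\bs a=\cl A(y_1-y_2,0,2y_3,\dots,2y_d)$ and an independent sign $\zeta\in\{\pm1\}$ with mean $y_1+y_2$. Then $\bs u=\bs a+\zeta(1+\|\bs a\|_1)(\bs e_1+\bs e_2)$.
\end{itemize}
\end{definition}

We verify in Sec.~\ref{sec:unbiased} that $\cl A$ and $\cl M_{\eta_0}$ are only called on their domains. We can now describe \emph{pre-distorted FO-SGD} (PFO-SGD). Let $f:\R^d\to\R$ be differentiable, and let $N$ workers have access to a stochastic gradient oracle $g$ with
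\begin{equation}\label{eq:oracle}
\E\,g(\bs\xi,\bs x)=\nabla f(\bs x)\quad\text{and}\quad\eu{g(\bs\xi,\bs x)}\le B\quad\text{for all }\bs x\in\R^d.
\end{equation}
Every call to the oracle, the pre-distortion or the encoder uses fresh randomness.

\medskip\noindent\underline{\emph{Initialization:}} All workers hold $\bs x_0$ and a step size $\delta>0$. Set $\Lambda=\sqrt2B$.

\medskip\noindent\underline{\emph{At iteration $t$:}}
\begin{itemize}
\item Worker $n$ draws $\bs g_{t,n}=g(\bs\xi_{t,n},\bs x_t)$, encodes $\cl P_\Lambda(\bs g_{t,n})$ with amplitude $\Lambda/\sqrt d$, and sends the result together with its signs $\bs\eps$.
\item The server decodes the $N$ messages and computes their average $\bar{\bs g}_t$.
\item The server sets $\Lambda_t=\sqrt2\,\eu{\bar{\bs g}_t}$, encodes $\cl P_{\Lambda_t}(\bar{\bs g}_t)$ with amplitude $\Lambda_t/\sqrt d$, and broadcasts the result together with its signs and $\Lambda_t$. If $\Lambda_t=0$, it sends arbitrary bits.
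\item Each worker decodes the broadcast to a vector $\bs g^{\rm d}_t$ and sets $\bs x_{t+1}=\bs x_t-\delta\bs g^{\rm d}_t$.
\end{itemize}

Each message has $2d$ bits, as in FO-SGD with a one-bit downlink, or $d$ bits if the signs come from shared randomness. The broadcast carries one additional scalar.

\section{Unbiasedness Guarantees}
\label{sec:unbiased}

We begin with a statement that holds in both settings.

\begin{proposition}\label{prop:mix}
For $\bs z\in\cl C$ and $\eta\in(0,1)$, the vector $\cl M_\eta(\bs z)$ is well defined, can be drawn in $O(d+\eta^{-6}\log(d/\eta))$ operations, and satisfies
\[
\E\big[\bs R^\top m(\cl M_\eta(\bs z))\big]=(1-\eta)\bs z .
\]
\end{proposition}

\begin{proof}
\emph{Size of the residual.} The deleted blocks contribute at most $\sigma^2$ to $\eu{\bs z-\bs z'}^2$, and the other blocks at most $\sigma^2\eu{\bs z}^2\le\sigma^2$. Thus $\eu{\bs z-\bs z'}\le2\sigma$, and clearly $\eu{\bs z'}\le1$. Lemma~\ref{lem:quad} and $\bs z\in\cl C$ give $\eu{\bs z'-\hat{\bs\mu}_k}\le3$ and
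\[
\scp{\bs v_k}{\bs z'-\hat{\bs\mu}_k}\le\scp{\bs v_k}{\bs z}-\scp{\bs v_k}{\mu_\sigma(\bs v_k)}+3\sigma\le4\sigma .
\]
Consequently,
\[
\eu{\bs r_{k+1}}^2\le\eu{\bs r_k}^2+8\sigma\eu{\bs r_k}+9\le(\eu{\bs r_k}+4\sigma)^2+9 .
\]
Since $(a+3\sqrt k)^2+9\le(a+3\sqrt{k+1})^2$ for $a\ge0$, induction yields $\eu{\bs r_k}\le4\sigma k+3\sqrt k$. In particular, $\eu{\bs r_{k_0}}/k_0\le7\sigma$. For every outcome, we therefore have
\[
\eu{\bs w}=\tfrac{1-\eta}{\eta}\,\eu{\bs z-\bs z'+\bs r_{k_0}/k_0}\le\tfrac{9\sigma}{\eta}=\tfrac35<\tfrac2\pi ,
\]
so that $\cl A(\bs R\bs w)$ is defined.

\emph{The mean.} Steps 1 and 2 are independent of $\bs R$. Condition on their outcome. Applying \eqref{eq:mu} to the first branch of Step 3, and Lemma~\ref{lem:sine} with $\bs R$ fixed to the second, we find that the conditional mean of $\bs R^\top m(\cl M_\eta(\bs z))$ is
\[
\frac{1-\eta}{k_0}\sum_{k<k_0}\mu_\sigma(\bs v_k)+\eta\bs w=(1-\eta)\bs z+\frac{1-\eta}{k_0}\sum_{k<k_0}\big(\mu_\sigma(\bs v_k)-\hat{\bs\mu}_k\big).
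\]
Each term of the last sum has mean zero given $\bs v_k$.

\emph{The cost.} Group the nonzero blocks of $\bs z'$ into classes of equal norm. There are $Q=O(\sigma^{-1}\log(d/\sigma))$ possible norms, so this takes $O(d+Q)$ operations. Let $n_c\ge1$ be the size of class $c$. Let $V$ be the space of vectors $\bs v$ that vanish on the zero blocks of $\bs z'$ and satisfy $\bs v_b=\alpha_c\bs z'_b/\eu{\bs z'_b}$ for all blocks $b$ of class $c$, with one real coefficient $\alpha_c$ per class. As $\kappa$ is even and smooth, \eqref{eq:chi} shows that for $\bs v\in V$ the vector $\nabla\chi(\bs v)$ lies in $V$ and has coefficients
\[
\textstyle\kappa'(\alpha_c)\,\kappa(\alpha_c)^{n_c-1}\prod_{c'\ne c}\kappa(\alpha_{c'})^{n_{c'}} .
\]
Prefix and suffix products give all of them in $O(Q)$ operations. Also, $\eu{\bs v}^2=\sum_cn_c\alpha_c^2$. Since $\bs z'\in V$, the loop in Step 2 stays in $V$ and can be run on the coefficients, in $O(k_0MQ)=O(\sigma^{-6}\log(d/\sigma))$ operations. Forming $\bs w$ and the output takes $O(d)$ further operations.
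\end{proof}

\begin{remark}
Up to the factor $1-\eta$, Prop.~\ref{prop:mix} reaches every mean that any encoder can reach. Indeed, let $\bs q\in[-1,1]^d$ depend on $(\bs\eps,\bs R)$ in an arbitrary way. For every $\bs v$,
\[
\E\scp{\lambda\bs R^\top\He^\top\bs q}{\bs v}\le\lambda\,\E\|\He\bs R\bs v\|_1=\Lambda\,\E|\scp{\bs v}{\bs Y}|,
\]
so the decoded vector has its mean in $\Lambda\cl C$.
\end{remark}

The next theorem is our main result. Szarek's inequality was already used in \cite{VB21} to bound the error of the biased sign estimator, and by duality it implies that \emph{some} unbiased encoder exists at $\Lambda=\sqrt2B$. The theorem attains this value with the original encoder and in linear time.

\begin{theorem}\label{thm:main}
Let $\bs H$ be a universal sensing basis of order $d\ge2$, and let $B>0$.
\begin{enumerate}
\item[1)] If $\lambda\ge B\sqrt{2/d}$, then for all $\eu{\bs x}\le B$,
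\[
\E\,\cl Z_\lambda(\cl P_\Lambda(\bs x))=\bs x\quad\text{and}\quad\E\eu{\cl Z_\lambda(\cl P_\Lambda(\bs x))-\bs x}^2=\lambda^2d-\eu{\bs x}^2 .
\]
The vector $\cl P_\Lambda(\bs x)$ is drawn in $O(d)$ operations, without access to $\bs H$, $\bs\eps$ or $\bs\tau$. For $\lambda=\eu{\bs x}\sqrt{2/d}$, the variance equals $\eu{\bs x}^2$.
\item[2)] Let $\bs x=B(\bs e_1+\bs e_2)/\sqrt2$ and $\hat{\bs x}=s\He^\top\bs q$, where $s\in\R$ and $\bs\eps,\bs q\in\{\pm1\}^d$ have an arbitrary joint distribution. If $\E\hat{\bs x}=\bs x$, then $\E\eu{\hat{\bs x}-\bs x}^2\ge B^2$. In particular, if $\lambda<B\sqrt{2/d}$, no encoder makes the decoder of FO-SGD unbiased at $\bs x$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $\bs y=\bs x/\Lambda$, so that $\eu{\bs y}\le1/\sqrt2$. By Lemma~\ref{lem:mean}, both identities follow from $\E\,m(\bs u)=\bs y$, with $\bs u$ as in Def.~\ref{def:P}. The map $m$ commutes with signed permutations, so we may assume that $\bs y$ is ordered as in that definition.

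Suppose first that $y_1+y_2<0.9$. Then $|y_i|+|y_j|<0.9$ for all $i\ne j$. Let $\bs v$ be a unit vector. If $\Delta(\bs v)\le1/20$, Lemma~\ref{lem:DDS} gives
\[
\scp{\bs y}{\bs v}\le\tfrac{0.9}{\sqrt2}+\eu{\bs y}\,\Delta(\bs v)\le\tfrac{0.95}{\sqrt2}\le0.95\,\E|\scp{\bs v}{\bs X}| .
\]
If $\Delta(\bs v)>1/20$, it gives
\[
\scp{\bs y}{\bs v}\le\tfrac1{\sqrt2}\le(1+c_0/20)^{-1}\,\E|\scp{\bs v}{\bs X}| .
\]
Hence $\bs y/(1-\eta_0)\in\cl C$, and Prop.~\ref{prop:mix} yields $\E\,m(\bs u)=\bs y$. The cost is $O(d)$ because $\eta_0$ is an absolute constant.

Suppose now that $y_1+y_2\ge0.9$. The vector $\bs w=(y_1-y_2,0,2y_3,\dots,2y_d)$ satisfies
\[
\eu{\bs w}^2\le4\eu{\bs y}^2-2(y_1+y_2)^2\le0.38<4/\pi^2 .
\]
Thus $\bs a=\cl A(\bs w)$ is defined, and $a_2=0$. By the definition of $\bs u$,
\[
\clip(\scp{\bs u}{\bs X})=\begin{cases}\zeta X_1&\text{if }X_2=X_1,\\ \clip(\scp{\bs a}{\bs X})&\text{if }X_2=-X_1.\end{cases}
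\]
The event $\{X_2=X_1\}$ has probability $\frac12$ and is independent of $(X_1,X_3,\dots,X_d)$, while $\scp{\bs a}{\bs X}$ does not involve $X_2$. Writing $m_j$ for the coordinates of $m$, we obtain
\[
m(\bs u)=\tfrac\zeta2(\bs e_1+\bs e_2)+\tfrac12\big(m_1(\bs a),-m_1(\bs a),m_3(\bs a),\dots,m_d(\bs a)\big).
\]
Since $\E\zeta=y_1+y_2$ and $\E\,m(\bs a)=\bs w$ by Lemma~\ref{lem:sine}, the mean of the right-hand side is $\bs y$. The cost is again $O(d)$.

2) The first two columns of $\He$ are orthogonal and have entries $\pm d^{-1/2}$, so they agree in exactly $d/2$ positions. Hence $\|\He\bs x\|_1=B\sqrt{d/2}$ for every $\bs\eps$, and
\[
\scp{\hat{\bs x}}{\bs x}\le|s|\,B\sqrt{d/2}=B\,\eu{\hat{\bs x}}/\sqrt2 .
\]
If $\E\hat{\bs x}=\bs x$, this gives $\E\eu{\hat{\bs x}}\ge\sqrt2B$. Therefore $\E\eu{\hat{\bs x}-\bs x}^2=\E\eu{\hat{\bs x}}^2-B^2\ge B^2$. For $s=\lambda$, it gives $\lambda\sqrt d\ge\sqrt2B$.
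\end{proof}

\begin{remark}
The threshold is the same for the $K$-averaged quantizer of \cite{SJ24}, which averages the signs in \eqref{eq:Z} over $K$ independent dithers. Averaging does not change the mean, and the bound $\scp{\lambda\He^\top\bs q}{\bs x}\le\lambda\|\He\bs x\|_1$ holds for all $\bs q\in[-1,1]^d$.
\end{remark}

\begin{remark}
The operation count at the threshold contains an additive term of order $\eta_0^{-6}\log(d/\eta_0)$. Our proof makes this term very large, and we have not tried to reduce it. The formula of Lemma~\ref{lem:sine} needs only a few operations per coordinate, and its amplitude exceeds the optimum by the factor $\pi/(2\sqrt2)<1.12$.
\end{remark}

The obstruction in Thm.~\ref{thm:main} comes from modulating by signs only. It disappears if both parties also know the rotations $\bs R$, which take $O(d)$ operations to apply.

\begin{theorem}\label{thm:rot}
Let $B>0$.
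\begin{enumerate}
\item[1)] In the rotated setting, let $\eta\in(0,1)$ and $\Lambda=\sqrt{\pi/2}\,B/(1-\eta)$. For $\eu{\bs x}\le B$, the vector
\[
\hat{\bs x}=\bs R^\top\cl Z_\lambda\Big(\Lambda\,\cl M_\eta\big(\sqrt{2/\pi}\;\bs x/B\big)\Big)
\]
has mean $\bs x$ and variance $\frac\pi2(1-\eta)^{-2}B^2-\eu{\bs x}^2$. For $\eta=d^{-1/7}$ and $B=\eu{\bs x}$, encoding takes one multiplication by $\bs H$ and $O(d)$ further operations, and the normalized variance is $\frac\pi2-1+O(d^{-1/7})$.
\item[2)] For every random orthogonal matrix $\bs U\in\R^{d\times d}$, there is a vector $\bs x$ of norm $B$ with the following property. If $s\in\R$ and $\bs q\in\{\pm1\}^d$ depend on $\bs U$ in an arbitrary way and $\hat{\bs x}=s\bs U^\top\bs q$ has mean $\bs x$, then $\E\eu{\hat{\bs x}-\bs x}^2\ge(\frac\pi2-1-\frac\pi{2d})B^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The variable $\scp{\bs v}{\bs Y}$ is distributed as $\sqrt2\operatorname{Re}W$, where $W=\sum_b\eu{\bs v_b}\zeta_b$ with $\zeta_b$ as in Lemma~\ref{lem:Sawa}. The law of $W$ is invariant under rotations, so $\E|\operatorname{Re}W|=\frac2\pi\E|W|$. Lemma~\ref{lem:Sawa} now gives $\E|\scp{\bs v}{\bs Y}|\ge\sqrt{2/\pi}\,\eu{\bs v}$. Hence $\cl C$ contains the ball of radius $\sqrt{2/\pi}$. By Lemma~\ref{lem:mean} and Prop.~\ref{prop:mix},
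\[
\E\hat{\bs x}=\Lambda(1-\eta)\sqrt{2/\pi}\;\bs x/B=\bs x .
\]
The variance follows from $\eu{\hat{\bs x}}=\Lambda$, and the cost from $d^{6/7}\log d=O(d)$.

2) Let $\bs G=(G_1,\dots,G_d)$ and $\bs\theta=\bs G/\eu{\bs G}$, independently of $\bs U$. Then $\bs U\bs\theta$ is distributed as $\bs\theta$, which is independent of $\eu{\bs G}$. Therefore
\[
\E\|\bs U\bs\theta\|_1^2=\tfrac1d\,\E\|\bs G\|_1^2=1+\tfrac2\pi(d-1)\le\tfrac2\pi(d+1).
\]
Fix a unit vector $\bs e$ with $\E\|\bs U\bs e\|_1^2\le\frac2\pi(d+1)$, and put $\bs x=B\bs e$. We have $\scp{\hat{\bs x}}{\bs e}\le\eu{\hat{\bs x}}\|\bs U\bs e\|_1/\sqrt d$. If $\E\hat{\bs x}=\bs x$, Cauchy--Schwarz gives $\E\eu{\hat{\bs x}}^2\ge\frac\pi2\frac d{d+1}B^2\ge\frac\pi2(1-\frac1d)B^2$.
\end{proof}

Compared with \cite[Thm.~3]{BK26}, part 1 uses one Hadamard transform instead of two and has no bias. Its lower-order variance term decays more slowly.

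\section{Convergence Guarantees}

Thm.~\ref{thm:main} reduces the analysis of PFO-SGD to the standard analysis of SGD. We only need the first two moments of the update.

\begin{proposition}\label{prop:moments}
Assume \eqref{eq:oracle}, and let $\E_t$ denote expectation given all iterations before the $t$-th. Then
\[
\E_t\,\bs g^{\rm d}_t=\nabla f(\bs x_t)\quad\text{and}\quad\E_t\eu{\bs g^{\rm d}_t}^2\le2\eu{\nabla f(\bs x_t)}^2+\tfrac{4B^2}N .
\]
\end{proposition}
\begin{proof}
By Thm.~\ref{thm:main}, the $N$ decoded worker messages are conditionally independent, with mean $\nabla f(\bs x_t)$ and norm $\sqrt2B$. Thus $\E_t\bar{\bs g}_t=\nabla f(\bs x_t)$ and $\E_t\eu{\bar{\bs g}_t}^2\le\eu{\nabla f(\bs x_t)}^2+2B^2/N$. Given also $\bar{\bs g}_t$, the same theorem shows that $\bs g^{\rm d}_t$ has mean $\bar{\bs g}_t$ and norm $\sqrt2\,\eu{\bar{\bs g}_t}$.
\end{proof}

\begin{theorem}\label{thm:convex}
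Let $f$ be convex and differentiable, and assume \eqref{eq:oracle}. For every $\bs x_*\in\R^d$, the average $\bar{\bs x}_T=\frac1{T+1}\sum_{t=0}^T\bs x_t$ of the iterates of PFO-SGD satisfies
\[
\E f(\bar{\bs x}_T)-f(\bs x_*)\le\frac{\eu{\bs x_0-\bs x_*}^2}{2\delta(T+1)}+\frac\delta{T+1}\sum_{t=0}^T\E\eu{\nabla f(\bs x_t)}^2+\frac{2\delta B^2}N .
\]
\end{theorem}
\begin{proof}
Expand $\eu{\bs x_{t+1}-\bs x_*}^2$, and use Prop.~\ref{prop:moments} together with $\scp{\nabla f(\bs x_t)}{\bs x_t-\bs x_*}\ge f(\bs x_t)-f(\bs x_*)$. This gives
\[
f(\bs x_t)-f(\bs x_*)\le\frac{\eu{\bs x_t-\bs x_*}^2-\E_t\eu{\bs x_{t+1}-\bs x_*}^2}{2\delta}+\delta\eu{\nabla f(\bs x_t)}^2+\frac{2\delta B^2}N .
\]
Take expectations, average over $t$, and apply Jensen's inequality.
\end{proof}

This is the bound that \cite[Cor.~5.4]{SJ24} gives for \emph{uncompressed} distributed SGD, with the variance of the oracle replaced by $B^2$. The logarithmic factors and the bias terms of \cite[Thm.~5.5]{SJ24} do not appear. Since $\eu{\nabla f}\le B$, the step size $\delta=T^{-1/2}$ gives an error $O(T^{-1/2})$, in particular for the example of Sec.~\ref{sec:example}.

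\section{Non-convex Convergence Rate}

We finally drop convexity and assume that $f$ is $L$-smooth, i.e., that $f(\bs y)\le f(\bs x)+\scp{\nabla f(\bs x)}{\bs y-\bs x}+\frac L2\eu{\bs y-\bs x}^2$ for all $\bs x,\bs y\in\R^d$.

\begin{proposition}
Let $f$ be $L$-smooth and bounded below, and assume \eqref{eq:oracle}. For $\delta\le1/(2L)$, the iterates of PFO-SGD satisfy
\[
\frac1T\sum_{t=0}^{T-1}\E\eu{\nabla f(\bs x_t)}^2\le\frac{2(f(\bs x_0)-\inf f)}{\delta T}+\frac{4L\delta B^2}N .
\]
For $T\ge4L^2N$ and $\delta=\sqrt{N/T}$, the right-hand side equals $\big(2(f(\bs x_0)-\inf f)+4LB^2\big)/\sqrt{NT}$.
\end{proposition}
\begin{proof}
Smoothness and Prop.~\ref{prop:moments} give
\[
\E_tf(\bs x_{t+1})\le f(\bs x_t)-\delta(1-L\delta)\eu{\nabla f(\bs x_t)}^2+2L\delta^2B^2/N .
\]
Use $1-L\delta\ge\frac12$, take expectations, and sum over $t$.
\end{proof}

\appendix
\section{Auxiliary Results}

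We first record the error of a randomly shifted Riemann sum.

\begin{lemma}\label{lem:shift}
Let $\Psi:(0,1)\to\R^d$ be continuously differentiable with $\Gamma:=\int_0^1\eu{\Psi'(s)}\,ds<\infty$, and let $\theta$ be uniform on $(0,1)$. Then $\frac1M\sum_{i=0}^{M-1}\Psi(\frac{i+\theta}M)$ has mean $\int_0^1\Psi(s)\,ds$, and is always within distance $\Gamma/M$ of this mean.
\end{lemma}
\begin{proof}
The $i$-th node is uniform on $I_i=(\frac iM,\frac{i+1}M)$, which gives the mean. The value of $\Psi$ at this node differs from its average over $I_i$ by at most $\int_{I_i}\eu{\Psi'(s)}\,ds$. Sum over $i$ and divide by $M$.
\end{proof}

We apply this to a Fourier representation of $\mu_\sigma$, in the spirit of Haagerup's treatment of the Khintchine inequality \cite{Ha81}.

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Put $S=\scp{\bs v}{\bs Y}$ and $\phi(s)=\E\sgn(s+\sigma G)$, so that $\mu_\sigma(\bs v)=\E[\bs Y\phi(S)]$.

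1) The norm bound follows from \eqref{eq:bessel}. By Markov's inequality,
\[
|s|-s\phi(s)=|s|\,\Pb(\sigma|G|>|s|)\le\sigma .
\]
Substituting $s=S$ and taking expectations gives the second claim.

2) We have $\phi(s)=\frac2\pi\int_0^\infty e^{-\sigma^2\omega^2/2}\,\frac{\sin\omega s}{\omega}\,d\omega$, since both sides vanish at $0$ and have derivative $\sqrt{2/\pi}\,\sigma^{-1}e^{-s^2/(2\sigma^2)}$. By Fubini's theorem,
\[
\mu_\sigma(\bs v)=\frac2\pi\int_0^\infty e^{-\sigma^2\omega^2/2}F(\omega)\,d\omega,\qquad F(\omega):=\frac{\E[\bs Y\sin\omega S]}{\omega}=-\frac{\nabla\chi(\omega\bs v)}\omega .
\]
Given $\bs R$, the variable $S$ is a sum of independent signs with a coefficient vector of norm at most $1$. Hence $\E S^2\le1$ and $\E S^4\le3$. We combine \eqref{eq:bessel} with the elementary bounds $|\sin a|\le\min\{|a|,1\}$ and $|a\cos a-\sin a|\le\min\{a^2/2,2|a|\}$ to get
\[
\eu{F(\omega)}\le\min\{1,\tfrac1\omega\}\le\tfrac2{1+\omega},\qquad\eu{F'(\omega)}\le\min\{1,\tfrac2\omega\}\le\tfrac3{1+\omega}.
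\]
Substitute $\omega=s/(1-s)$, so that $d\omega=(1+\omega)^2ds$. Then $\mu_\sigma(\bs v)=\int_0^1\Psi(s)\,ds$ with
\[
\Psi(s)=\tfrac2\pi(1+\omega)^2e^{-\sigma^2\omega^2/2}F(\omega).
\]
The total variation of $\Psi$ can be computed in the variable $\omega$. By the product rule,
\begin{align*}
\int_0^1\eu{\Psi'(s)}\,ds&\le\int_0^\infty e^{-\sigma^2\omega^2/2}\big(4+2\sigma^2\omega(1+\omega)+3(1+\omega)\big)\,d\omega\\
&=2+\frac{9\sqrt{\pi/2}}\sigma+\frac3{\sigma^2}\le\frac{17}{\sigma^2}.
\end{align*}
For $M=\lceil17\sigma^{-3}\rceil$, the sum in Lemma~\ref{lem:shift} is thus unbiased and has error at most $\sigma$. It has the required form, with
\[
\omega_i=\frac{i+\theta}{M-i-\theta}\quad\text{and}\quad\beta_i=-\frac{2(1+\omega_i)^2}{\pi M\omega_i}\,e^{-\sigma^2\omega_i^2/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AG17} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic, \emph{QSGD: Communication-efficient SGD via gradient quantization and encoding}, NeurIPS, 2017.

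\bibitem{BK26} R.~Ben-Basat, W.~Kuszmaul, M.~Mitzenmacher, A.~Portnoy, and S.~Vargaftik, \emph{Quantizing with randomized Hadamard transforms: Efficient heuristic now proven}, arXiv:2605.06014, 2026.

\bibitem{BV24} R.~Ben-Basat, S.~Vargaftik, A.~Portnoy, G.~Einziger, Y.~Ben-Itzhak, and M.~Mitzenmacher, \emph{Accelerating federated learning with quick distributed mean estimation}, ICML, 2024.

\bibitem{BW18} J.~Bernstein, Y.-X.~Wang, K.~Azizzadenesheli, and A.~Anandkumar, \emph{signSGD: Compressed optimisation for non-convex problems}, ICML, 2018.

\bibitem{Bl56} D.~Blackwell, \emph{An analog of the minimax theorem for vector payoffs}, Pacific J. Math. \textbf{6} (1956).

\bibitem{DD14} A.~De, I.~Diakonikolas, V.~Feldman, and R.~A.~Servedio, \emph{Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces}, J. ACM \textbf{61} (2014).

\bibitem{DD16} A.~De, I.~Diakonikolas, and R.~A.~Servedio, \emph{A robust Khintchine inequality, and algorithms for computing optimal constants in Fourier analysis and high-dimensional geometry}, SIAM J. Discrete Math. \textbf{30} (2016). Numbering as in arXiv:1207.2229.

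\bibitem{FI26} Y.~Feng, P.~Indyk, M.~Kapralov, D.~Krachun, and B.~Prokhorov, \emph{DASHQuant: Provable quantization with a single randomized Hadamard transform}, arXiv:2605.13810, 2026.

\bibitem{Ha81} U.~Haagerup, \emph{The best constants in the Khintchine inequality}, Studia Math. \textbf{70} (1981).

\bibitem{HR21} S.~Horv\'ath and P.~Richt\'arik, \emph{A better alternative to error feedback for communication-efficient distributed learning}, ICLR, 2021.

\bibitem{KN26} A.~Korakitis and V.~Nakos, \emph{Fast quantized Johnson--Lindenstrauss transforms}, arXiv:2610.16289, 2026.

\bibitem{Kr77} J.-L.~Krivine, \emph{Sur la constante de Grothendieck}, C. R. Acad. Sci. Paris S\'er. A-B \textbf{284} (1977).

\bibitem{LM26} H.~Lin, V.~Mirrokni, and D.~P.~Woodruff, \emph{Pairwise-independent dithering for single-stage Hadamard quantization}, arXiv:2608.02564, 2026.

\bibitem{PV12} G.~Puy, P.~Vandergheynst, R.~Gribonval, and Y.~Wiaux, \emph{Universal and efficient compressed sensing by spread spectrum and application to realistic Fourier imaging techniques}, EURASIP J. Adv. Signal Process. (2012).

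\bibitem{SS22} M.~Safaryan, E.~Shulgin, and P.~Richt\'arik, \emph{Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor}, Inf. Inference \textbf{11} (2022).

\bibitem{Sa85} J.~Sawa, \emph{The best constant in the Khintchine inequality for complex Steinhaus variables, the case $p=1$}, Studia Math. \textbf{81} (1985).

\bibitem{SJ24} A.~Stollenwerk and L.~Jacques, \emph{Flattened one-bit stochastic gradient descent: compressed distributed optimization with controlled variance}, arXiv:2405.11095, 2024.

\bibitem{SY17} A.~T.~Suresh, F.~X.~Yu, S.~Kumar, and H.~B.~McMahan, \emph{Distributed mean estimation with limited communication}, ICML, 2017.

\bibitem{Sz76} S.~J.~Szarek, \emph{On the best constants in the Khinchin inequality}, Studia Math. \textbf{58} (1976).

\bibitem{VB21} S.~Vargaftik, R.~Ben-Basat, A.~Portnoy, G.~Mendelson, Y.~Ben-Itzhak, and M.~Mitzenmacher, \emph{DRIVE: One-bit distributed mean estimation}, NeurIPS, 2021.
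\end{thebibliography}

\end{document}
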